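\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\Sp}{\mathbb S^{d-1}}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\cF}{\mathcal F_k}
\newcommand{\cP}{\mathcal P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\wn}[1]{[\![#1]\!]}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{Step #1.}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Cp}{Cap}

\begin{document}
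\title{Unsliced optimality of the sliced Wasserstein approach\\ to random coefficient models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lim, Ye and Han estimate the coefficient distribution of a linear random
coefficient model by fitting its projections to nearest neighbor measures,
and they bound the error in the sliced Wasserstein distance. We ask how well
their estimator recovers the joint distribution. Suppose that $d\ge3$, the
covariates are isotropic, and the coefficient density is bounded above and
below on a convex set. We show that the unmodified estimator converges in the
ordinary Wasserstein distance at the rate $n^{-1/(2d-1)}$, which is minimax
optimal. No smoothness is needed. Over all distributions on a ball, its
worst-case exponent is of order $1/d$ for isotropic covariates, but only of
order $1/d^2$ once any fixed amount of anisotropy is allowed. Random thinning
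of the sample restores the faster rates when the design is known or smooth.
\end{abstract}

\section{Introduction}

In a linear random coefficient model (RCM), one observes $n$ independent
copies of $(X,Y)$, where
\begin{equation}\label{eq:model}
Y=\ip{\beta}{X}
\end{equation}
and $X,\beta$ are independent random vectors in $\R^d$. The goal is to
estimate the law $\mu$ of $\beta$. Each observation reveals one projection of
one draw from $\mu$, so the problem is one of tomography.

Nonparametric work on \eqref{eq:model} goes back to \citet{BH} and
\citet{BM}. Rates for smooth coefficient densities are given by \citet{HKM},
\citet{HM} and \citet{GG}, in parallel with the theory of emission tomography
\citep{JS}. Without smoothness, \citet{Cho} showed that the minimax
Wasserstein rate is logarithmic when the covariate directions leave an
angular gap. For directions that cover the sphere, \citet{LYH} proposed a
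discrete estimator $\hat\mu$ whose projections are fitted to $k$-nearest
neighbor ($k$-NN) measures. They bounded its sliced Wasserstein ($SW_2$) risk
by a multiple of $n^{-1/(2d-1)}$ for $d\ge6$, and of $n^{-1/(d+5)}$ for
$d\le5$.

A sliced bound concerns typical linear combinations of the coefficients. This
paper asks whether the atoms of $\hat\mu$ are themselves in the right places,
that is, how large the ordinary Wasserstein distance $W_2(\hat\mu,\mu)$ is.
The estimator inverts a Radon transform from biased data without a penalty,
so a large loss would be natural. General comparison results point the same
way. For $d\ge3$, \citet{Zig} proved
\begin{equation}\label{eq:zig}
W_2\le C\,SW_2^{2/(d+2)}
\end{equation}
on the unit ball and showed that the exponent is sharp; see also \citet{NS}.
Combining the two results gives the $W_2$ rate $n^{-2/((d+2)(2d-1))}$ for
$d\ge6$, which is the best guarantee for $\hat\mu$ that we know of.

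We show that this loss need not occur. For isotropic covariates and densities
bounded above and below on a convex set, $\hat\mu$ attains $n^{-1/(2d-1)}$ in
$W_2$ itself, and no estimator does better. In dimension ten, this replaces
$n^{-1/114}$ by $n^{-1/19}$. The tuning that achieves it is
$k=\lceil n^{d/(2d-1)}\rceil$, which \citet{LYH} adopted in all their
experiments, even in dimensions where their theory suggested another value.
The exponent is the one suggested by classical Radon inversion theory. What
is new is that a sliced $k$-NN fit attains it, and there are two reasons.
\begin{itemize}
\item The $k$-NN biases in different directions are compatible: the biased
targets are exactly the projections of one slightly blurred copy of $\mu$.
The inversion therefore does not amplify the bias.
\item The $k$-NN fluctuations in different directions are mostly
incompatible. All but a polynomially small fraction of the noise is nearly
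orthogonal to every admissible change of the fit, and the minimization
ignores it.
\end{itemize}
The second effect goes beyond the usual analysis of minimum-distance
estimators by a triangle inequality and a comparison of metrics. That
analysis loses a polynomial factor here, as it does for the half-space
distances of \citet{GJPS}. We also show that the first effect can fail under
anisotropy, in which case an exponent of order $1/d^2$ is the truth.

\medskip\noindent{\bf Paper organization.}
Section \ref{sec:method} recalls the estimator and identifies its bias.
Section \ref{sec:theory} states the upper and lower bounds. The Appendix
contains the proofs.

\medskip\noindent{\bf Notation.}
Throughout, $d\ge3$. We write $|\cdot|$ for the Euclidean norm, $\B$ for the
closed unit ball, $\sigma$ for the uniform law on $\Sp$, and $\Cp(V,\theta)$
for the spherical cap with center $V$ and angular radius $\theta$. The set
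$\cP(\B)$ consists of the laws on $\B$, and $\cP_N(\B)$ of the averages of $N$
Dirac masses. For $\nu\in\cP(\B)$, let $\nu^V$ be the image of $\nu$ under
$x\mapsto\ip xV$, with distribution function $F_\nu(V,\cdot)$ and quantile
function $Q_\nu(V,\cdot)$. The symbol $F_\nu$ extends linearly to signed
measures and densities. Double integrals and $L^2$ norms on $\Sp\times\R$ or
$\Sp\times(0,1)$ refer to $\sigma$ times Lebesgue measure. Thus
$SW_2(\nu,\nu')=\|Q_\nu-Q_{\nu'}\|_2$. The positive constants $c,C$ may change
from line to line, and $x\asymp y$ means $cy\le x\le Cy$.

\section{Method}\label{sec:method}

By scaling, we take the known bound on $|\beta|$ to be one. Let
$\tilde X_i=X_i/|X_i|$ and $\tilde Y_i=Y_i/|X_i|$. For $V\in\Sp$, let $S(V)$
index the $k$ points $\tilde X_i$ nearest to $V$. Following \citet{LYH}, set
\begin{equation}\label{eq:est}
\bar\mu_k^V=\frac1k\sum_{i\in S(V)}\delta_{\tilde Y_i\ip{\tilde X_i}V},\quad
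\cF(\nu)=\int W_2^2(\bar\mu_k^V,\nu^V)\dd\sigma(V),\quad
\hat\mu\in\operatorname*{argmin}_{\nu\in\cP_N(\B)}\cF(\nu).
\end{equation}
Our results hold for every choice of the minimizer. Define the bandwidth $h$
by
\[
\sigma(\Cp(V,h))=k/n,\qquad\text{so that}\quad h\asymp(k/n)^{1/(d-1)}.
\]

If the $\tilde X_i$ are uniform, then $\bar\mu_k^V$ estimates the law of
$\ip\beta U\ip UV$, where $U$ is uniform on $\Cp(V,h)$ and independent of
$\beta$. The averaging over directions can be moved onto the coefficient.
Given $\beta\sim\mu$, draw $U'$ uniformly from $\Cp(\beta/|\beta|,h)$, and let
\[
\mu_h=\text{the law of }\ip{\beta}{U'}U',
\]
with the origin left fixed. This operation is linear in $\mu$, preserves
$\B$, and moves each point by at most $h$. In particular,
$W_2(\mu_h,\mu)\le h$.

\begin{proposition}\label{prop:blur}
For every $V\in\Sp$, the variable $\ip\beta U\ip UV$ has law $\mu_h^V$.
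\end{proposition}

This is a form of the classical fact that the Radon transform commutes with
rotations. It allows us to treat $\hat\mu$ as an estimator of $\mu_h$, and to
return to $\mu$ only after passing from $SW_2$ to $W_2$.

\section{Theory}\label{sec:theory}

We first list the assumptions, then treat nearly isotropic covariates, and
finally examine what happens without isotropy.

\subsection{Assumptions}

\begin{assumption}\label{as:model}
The triples $(X_i,Y_i,\beta_i)$ are independent copies of $(X,Y,\beta)$ in
\eqref{eq:model}, and $X$ is independent of $\beta\sim\mu\in\cP(\B)$. The
direction $X/|X|$ has a density $f$ with respect to $\sigma$. We write
$\epsilon=\|f-1\|_\infty$.
\end{assumption}

In the next two assumptions, $M\ge1$ is a fixed constant.

\begin{assumption}\label{as:iso}
The design satisfies $\epsilon\le Mn^{-(d-1)/(4d-2)}$.
\end{assumption}

Spherically symmetric covariates, such as standard Gaussian ones, have
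$\epsilon=0$. So does a model with an intercept and standard multivariate
Cauchy regressors, once each $(X_i,Y_i)$ is multiplied by an independent
random sign. Corollary \ref{cor:thin} reduces other designs to Assumption
\ref{as:iso}.

\begin{assumption}\label{as:convex}
The law $\mu$ has a Lebesgue density $\rho$ with
$M^{-1}\ind_K\le\rho\le M\ind_K$ for some compact convex set $K\subset\B$.
\end{assumption}

The set $K$ is unknown and may have corners. The density may be discontinuous
everywhere on $K$.

\subsection{Estimation}

Our main result is the following.

\begin{theorem}\label{thm:main}
Under Assumptions \ref{as:model}--\ref{as:convex}, let
$k=\lceil n^{d/(2d-1)}\rceil$ and $N\ge k$. There is a constant $C=C(d,M)$
such that
\[
\E\,SW_2^2(\hat\mu,\mu_h)\le Cn^{-\frac{d+1}{2d-1}}
\qquad\text{and}\qquad
\E\,W_2^2(\hat\mu,\mu)\le Cn^{-\frac2{2d-1}}.
\]
\end{theorem}

A standard hypercube argument shows that the second bound cannot be improved,
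even in the smaller distance $W_1$.

\begin{proposition}\label{prop:lower}
Let $f\equiv1$ and let $M$ be sufficiently large in terms of $d$. Every
estimator $\check\mu$ satisfies
$\sup_\mu\E\,W_1(\check\mu,\mu)\ge c(d)\,n^{-1/(2d-1)}$, where the supremum
is over the laws in Assumption \ref{as:convex}.
\end{proposition}

With the tuning of Theorem \ref{thm:main}, we have $h\asymp n^{-1/(2d-1)}$
and $k\asymp h^{-d}$. Each $\bar\mu_k^V$ uses $k$ observations, so a triangle
inequality gives only the order $1/k$ for $SW_2^2(\hat\mu,\mu_h)$. The
theorem gives $h/k$. The gain comes from a uniform description of the
objective.

\begin{proposition}\label{prop:key}
Under the conditions of Theorem \ref{thm:main}, there is a random variable
$\Xi\ge0$ with $\E\,\Xi\le C(d,M)\,h/k$ such that, simultaneously for all
$\nu\in\cP(\B)$,
\[
\big|\cF(\nu)-\cF(\mu_h)-SW_2^2(\nu,\mu_h)\big|
\le\tfrac12SW_2^2(\nu,\mu_h)+\Xi.
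\]
\end{proposition}

\begin{remark}
The diffusion algorithm of \citet[Section 5]{LYH} targets the minimizer over
$\cP(\B)$ of $\frac12\cF+\lambda\mathcal H$, where
$\mathcal H(\varrho\dd x)=\int\varrho\log\varrho$. Both bounds of Theorem
\ref{thm:main} also hold for that minimizer when
$0<\lambda\le n^{-(d+1)/(2d-1)}$. The proof of the theorem covers this case.
\end{remark}

Proposition \ref{prop:blur} alone gives an exponent of order $1/d$ for every
law on the ball, including laws with atoms or disconnected support.

\begin{theorem}\label{thm:all}
Under Assumption \ref{as:model}, let $\epsilon\le1/2$, $n^{1/d}\le k\le n$
and $N\ge k$. Then
\[
\E\,W_2(\hat\mu,\mu)\le C(d)\big\{h+k^{-1/(2d+4)}+(\epsilon h)^{2/(d+2)}\big\}.
\]
In particular, under Assumption \ref{as:iso}, the choice
$k=\lceil n^{(2d+4)/(3d+3)}\rceil$ gives
$\E\,W_2(\hat\mu,\mu)\le C(d,M)\,n^{-1/(3d+3)}$.
\end{theorem}

\subsection{Anisotropic covariates}

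For fixed $\epsilon>0$, Theorem \ref{thm:all} with $k=\lceil n^{4/(d+3)}\rceil$
gives only $n^{-2/((d+2)(d+3))}$. The order $1/d^2$ of this exponent is a
property of the estimator.

\begin{theorem}\label{thm:aniso}
Fix $\epsilon_0\in(0,1/2]$ and any sequence $N=k=o(n)$. Let $\mathcal R_n$ be
the supremum of $\E\,W_1(\hat\mu,\mu)$ over all models in Assumption
\ref{as:model} with $\epsilon\le\epsilon_0$. There is a constant
$c=c(d,\epsilon_0)$ such that, for all large $n$,
\[
\mathcal R_n\ge c\,n^{-\frac4{d(d+3)}},\qquad\text{and}\qquad
\mathcal R_n\ge c\,h^{\frac4{d+2}}\quad\text{whenever }k\ge n^{4/(d+3)}.
\]
\end{theorem}

The reason is that the $k$-NN radius depends on the direction when $f$ is not
constant. A small cluster of coefficients is then blurred unequally in
different projections, and the fit explains this by rearranging mass far from
the cluster. Discarding a fixed fraction of the data removes the problem.

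\begin{corollary}\label{cor:thin}
Under Assumption \ref{as:model}, let $f\ge\tau_0>0$. Suppose that an
estimator $f_n$, computed from the first half of the sample, satisfies
$\Pb(\|f_n-f\|_\infty>Mn^{-(d-1)/(4d-2)})\le M/n$. Keep each observation of
the second half independently with probability
$\tau_0/\max\{f_n(\tilde X_i),\tau_0\}$, and compute $\hat\mu$ from the $n'$
retained observations.
\begin{itemize}
\item[(i)] If $N=k=\lceil (n')^{(2d+4)/(3d+3)}\rceil$, then
$\E\,W_2(\hat\mu,\mu)\le Cn^{-1/(3d+3)}$.
\item[(ii)] If $N=k=\lceil (n')^{d/(2d-1)}\rceil$ and Assumption
\ref{as:convex} holds, then $\E\,W_2(\hat\mu,\mu)\le Cn^{-1/(2d-1)}$.
\end{itemize}
Here $C=C(d,M,\tau_0)$, and $\hat\mu$ is arbitrary if $n'=0$.
\end{corollary}

For a known design one takes $f_n=f$. Since $(d-1)/(4d-2)<1/4$, it also
suffices that $f$ be H\"older smooth of order $(d-1)/2$, for which the usual
sup-norm rate is $(\log n/n)^{1/4}$. This includes the von Mises--Fisher
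design simulated by \citet{LYH}.

\begin{remark}
Like the estimation theory of \citet{LYH}, our results concern global
minimizers of $\cF$ rather than the output of an algorithm. We do not treat
$d=2$, and we do not know whether $1/(3d+3)$ is the exact exponent in Theorem
\ref{thm:all}. The densities used for the second bound of Theorem
\ref{thm:aniso} are not uniformly bounded, so that result does not decide
whether Theorem \ref{thm:main} needs isotropy.
\end{remark}

\appendix
\section{Proofs}

Upper bounds are trivial when $n$ is bounded or $h$ is bounded below, so we
take $n$ large and $h$ small. Almost surely, the directions $V$ with tied
neighbors form a $\sigma$-null set, which we ignore. A prime on a function of
$(V,t)$ denotes $\partial_t$, and a wide hat denotes the Fourier transform.
We use the slice identity and polar coordinates in the form
\begin{equation}\label{eq:slice}
\widehat{\nu^V}(y)=\widehat\nu(yV),\qquad
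\iint u(yV)\dd y\dd\sigma(V)=c_d\int_{\R^d}u(\xi)|\xi|^{1-d}\dd\xi.
\end{equation}
Three auxiliary lemmas are collected in Section \ref{sec:aux}.

\subsection{Proofs of results concerning the bias}

\begin{proof}[Proof of Proposition \ref{prop:blur}]
Condition on $\beta\ne0$, and let $O$ be an orthogonal map that exchanges $V$
and $u=\beta/|\beta|$. Then $U'=OU$ is uniform on $\Cp(u,h)$, and
$\ip uU\ip UV=\ip V{U'}\ip{U'}u$. Multiply by $|\beta|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:all}]
Let $\bar Q(V,\cdot)$ be the quantile function of $\bar\mu_k^V$, so that
$\cF(\nu)=\|\bar Q-Q_\nu\|_2^2$. For any $\mu^*\in\cP(\B)$, minimality and
the triangle inequality give
\begin{equation}\label{eq:tri}
SW_2(\hat\mu,\mu^*)\le2\cF(\mu^*)^{1/2}+\inf_{\nu\in\cP_N(\B)}SW_2(\nu,\mu^*).
\end{equation}
On $[-1,1]$ we have $W_2^2\le2W_1$, and $W_1$ is the $L^1$ distance between
distribution functions. Hence the empirical measure of $k$ independent draws
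has expected squared $W_2$ error at most $2k^{-1/2}$. Take $\mu^*=\mu_h$.
Sampling $N$ points from $\mu_h$ bounds the infimum by $Ck^{-1/4}$, and Lemma
\ref{lem:ideal} gives $\E\cF(\mu_h)\le C(k^{-1/2}+\epsilon^2h^2)$. Now apply
\eqref{eq:zig}, Jensen's inequality and $W_2(\mu_h,\mu)\le h$. For the stated
choice of $k$, we have $h\asymp k^{-1/(2d+4)}\asymp n^{-1/(3d+3)}$, and
Assumption \ref{as:iso} implies $\epsilon\le Ch^{d/2}$.
\end{proof}

\subsection{Proofs of results concerning the optimal rate}

In the next two proofs, constants depend only on $(d,M)$. We have
$k\asymp h^{-d}$ and $\epsilon^2h^2\le Ch/k$. Put
\[
r=\sqrt h,\qquad F=F_\mu,\quad p=F',\qquad
G=F_{\mu_h},\quad g=G',\quad Q=Q_{\mu_h}.
\]
For a function $a(V,t)$, write $(a\circ Q)(V,u)=a(V,Q(V,u))$, so that
$\|a\circ Q\|_2^2=\iint a^2g$.

\begin{proof}[Proof of Proposition \ref{prop:key}]
Steps 1 and 2 control $g$, which degenerates near the ends of its support.
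Steps 3 and 4 approximate $\bar Q-Q$ by a linear statistic $a\circ Q$, in the
manner of \citet{Bah}. Steps 5 and 6 replace $a$ by a function $b$ that is
nearly orthogonal to every $F_\nu-G$.

\step{1} Let $[\alpha_V,\omega_V]$ be the projection of $K$ on $V$. Its
length is at least $c$, because $\vol(K)\ge1/M$. Let $A(V,t)$ be the
$(d-1)$-volume of $\{x\in K:\ip xV=t\}$, so that $p\asymp A$. Set
\[
\delta(V,t)=\min\{t-\alpha_V,\ \omega_V-t\},
\]
which is $1$-Lipschitz in each argument. By Brunn's theorem,
$A(V,\cdot)^{1/(d-1)}$ is concave on $[\alpha_V,\omega_V]$. Therefore, where
$\delta(V,t)>0$,
\begin{equation}\label{eq:brunn}
A(V,t_1)\le\Big(1+\frac{|t_1-t|}{\delta(V,t)}\Big)^{d-1}A(V,t)
\ \text{ for all }t_1,\qquad A(V,t)\ge c\,\delta(V,t)^{d-1}.
\end{equation}
The second bound follows from the first by maximizing over $t_1$.

Let $\bar t$ be the point of $[\alpha_V,\omega_V]$ nearest to $t$, and define
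the weight
\[
w(V,t)=r^{-1}\vol\{x\in K:|\ip xV-\bar t|\le r\}.
\]
We claim that, for all $z,z_1\in\Sp\times\R$,
\begin{gather}
w(z_1)\le C(1+|z_1-z|/r)^d\,w(z),\label{eq:temp}\\
p,g\le Cw\le C\ \text{ everywhere},\qquad
p\asymp g\asymp w\asymp A\ \text{ on }\{\delta\ge r/4\},\label{eq:comp}\\
F(1-F)\le C\delta_+\,p,\qquad G(1-G)\le C(\delta_++h)\,g.\label{eq:tail}
\end{gather}
The slab defining $w(z_1)$ lies in the slab defining $w(z)$ widened to
half-width $r+C|z_1-z|$. Shrinking $K$ about one of its points on the central
hyperplane of the latter slab proves \eqref{eq:temp}. Concavity, used on a
segment of length $r$ from $t$ towards the farther endpoint, gives $A\le Cw$.
By \eqref{eq:brunn}, $w\le CA$ on $\{\delta\ge r/8\}$. Next, Proposition
\ref{prop:blur} says that
\begin{equation}\label{eq:mix}
G(V,t)=\E\,F(U,t/\varsigma),\qquad g(V,t)=\E\,\varsigma^{-1}p(U,t/\varsigma),
\qquad\varsigma=\ip UV.
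\end{equation}
Only $|t|\le1$ matters, and then $|U-V|\le h$ and $|t/\varsigma-t|\le h$.
Together with \eqref{eq:temp}, this proves \eqref{eq:comp}.

If $t\le(\alpha_V+\omega_V)/2+2h$, concavity gives $A(V,t_1)\le CA(V,t)$ for
$t_1\le t$, and hence $F\le C(t-\alpha_V)_+p$. Averaging in \eqref{eq:mix}
yields $G\le C(\delta_++h)g$ to the left of the midpoint. The right half is
symmetric, which proves \eqref{eq:tail}.

\step{2} We show that
\begin{equation}\label{eq:reg}
\iint_{\delta\ge\tau}\frac{\delta\,|g'|^2}{w^2}\le C\tau^{-2}
\qquad\text{for }r/2\le\tau\le1.
\end{equation}
Given the angle between $U'$ and $\beta$, the move $\beta\mapsto|\beta|U'$
preserves Lebesgue measure, by rotation invariance. So $\mu_h$ has a density
$\rho_h\le M(\cos h)^{-d}$. Since $d\ge3$, \eqref{eq:slice} and Plancherel's
theorem show that $g(V,\cdot)\in H^1(\R)$ for almost every $V$.

By dyadic summation, it suffices to bound the integral over
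$\{\tau\le\delta\le2\tau\}$, a set of measure at most $2\tau$. Let $\rho^\tau$
be $\rho_h$ restricted to the points within $3\tau$ of $\partial K$. Convexity
gives $\int(\rho^\tau)^2\le C\tau$. The projected density $g^\tau$ of
$\rho^\tau$ equals $g$ on $\{\delta\le3\tau\}$. Fix
$\kappa\in C_c^\infty(-1,1)$ with $\widehat\kappa(y)=1+O(|y|^d)$ at zero, and
let $\kappa_s=s^{-1}\kappa(\cdot/s)$ with $s=\tau^2/2$. On our set,
\[
g'=(\kappa_s*g)'+(g^\tau-\kappa_s*g^\tau)'.
\]
By \eqref{eq:brunn} and \eqref{eq:comp}, the first term is bounded by $Cw/s$.
It contributes at most $C\tau^2s^{-2}\le C\tau^{-2}$. For the second,
\[
\iint|(g^\tau-\kappa_s*g^\tau)'|^2
=C\int|\widehat{\rho^\tau}(\xi)|^2|\xi|^{3-d}|1-\widehat\kappa(s|\xi|)|^2\dd\xi
\le Cs^{d-3}\tau\le C\tau^{2d-5}.
\]
Since $\delta/w^2\le C\tau^{3-2d}$ on our set, this also contributes at most
$C\tau^{-2}$.

\step{3} Let $\chi(x)=\min\{(x-1)_+,1\}$, and define
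\[
\zeta(V,t)=\frac1k\sum_{i\in S(V)}\ind\{\ip{\beta_i}V\le t\}-F(V,t),\qquad
a_\tau=-\frac{\chi(\delta/\tau)}{g}\,\zeta,\qquad a=a_r.
\]
Let $\E_\beta$ denote expectation given the covariates, and put
$\wn{u}^2=\E_\beta\iint u^2w$. The field $\zeta$ is centered under
$\E_\beta$. By Step 1, for $|s|\le r$,
\begin{equation}\label{eq:var}
\E_\beta\zeta^2\le C\delta_+w/k,\qquad
\E_\beta\{\zeta(V,t+s)-\zeta(V,t)\}^2\le C|s|\,w(V,t)/k.
\end{equation}
In particular, $\wn a^2\le C/k$. We claim that, for all $s\in\R$,
\begin{equation}\label{eq:mod}
\wn{a(\cdot,\cdot+s)-a}^2\le C(1+|s|/r)^{d+1}\,(|s|+h)/k.
\end{equation}

First let $|s|\le r$ and $\tau=(|s|+h)^{1/2}\ge r$. Then
$\wn{a-a_\tau}^2\le Ck^{-1}\iint_{r\le\delta\le2\tau}\delta\le C\tau^2/k$. By
\eqref{eq:temp}, the same bound holds after a shift by $s$. So we may replace
$a$ by $a_\tau$. With $m=\chi(\delta/\tau)/g$ and $V$ suppressed,
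\[
a_\tau(t)-a_\tau(t+s)=\{\zeta(t+s)-\zeta(t)\}\,m(t+s)+\zeta(t)\int_t^{t+s}m'.
\]
By \eqref{eq:var}, the first term has squared norm at most $C|s|/k$. By
Cauchy--Schwarz and \eqref{eq:reg}, the second has squared norm at most
\[
\frac{Cs^2}k\iint\delta w^2|m'|^2
\le\frac{Cs^2}k\Big(\iint_{\tau\le\delta\le2\tau}\frac\delta{\tau^2}
+\iint_{\delta\ge\tau}\frac{\delta|g'|^2}{w^2}\Big)
\le\frac{Cs^2}{k\tau^2}\le\frac{C|s|}k.
\]
For $|s|>r$, split the shift into $\lceil|s|/r\rceil$ equal steps and use
\eqref{eq:temp}. This proves \eqref{eq:mod}.

Each set $S(V)$ is cut out of the $\tilde X_i$ by a half-space, so there are
at most $(n+1)^{d+1}$ such sets. Given the covariates, apply the relative
Vapnik--Chervonenkis inequality for half-spaces \citep[Theorem 5.1]{BBL} to
the coefficients in each set. With probability at least $1-1/n$, we obtain
\[
|\zeta|\le C\sqrt{F(1-F)\log n/k}+C\log n/k\qquad\text{for all }(V,t).
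\]
On $\{\delta\ge r\}$, \eqref{eq:brunn} gives
$\delta/(kw)\le Ch^{(d+2)/2}$ and $1/(kw)\le Ch^{(d+1)/2}$. Hence
$\|a\|_\infty\le Ch^{5/4}\log n$ on this event. Let $\mathcal A$ be the event
of Lemma \ref{lem:ideal}, and set
\[
\mathcal G=\mathcal A\cap\{\|a\|_\infty\le h^{9/8}\}.
\]
Then $\Pb(\mathcal G^c)\le C/n\le Ch/k$.

\step{4} We prove the linearization
\begin{equation}\label{eq:bah}
\E\big[\|\bar Q-Q-a\circ Q\|_2^2\,\ind_{\mathcal G}\big]\le Ch/k.
\end{equation}
Let $\tilde a(V,t)=(2h)^{-1}\int_{t-h}^{t+h}a(V,y)\dd y$. By \eqref{eq:mod},
$\wn{\tilde a-a}^2\le Ch/k$, so we may replace $a$ by $\tilde a$. For each
$V$, Lemma \ref{lem:ideal} also lets us replace $\bar\mu_k^V$ by the empirical
measure $\tilde\mu^V$ of $k$ independent draws $\tilde Z_i$ from $\mu_h^V$.
Let $\tilde G$ and $\tilde Q$ be its distribution and quantile functions, and
put $\tilde\zeta=\tilde G-G$.

On $\mathcal G$ we have $|\tilde a|\le h$ and $|\tilde a'|\le1/2$. So
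$Q+\tilde a\circ Q$ is the quantile function of the image of $\mu_h^V$ under
$t\mapsto t+\tilde a(t)$. Lemma \ref{lem:1d} and a change of variables give
\[
\int_0^1(\tilde Q-Q-\tilde a\circ Q)^2\dd u
\le9\int\frac{\{\tilde G(t+\tilde a(t))-G(t)\}^2}{g(t)}\dd t.
\]
The expression in braces equals $I_1+I_2+I_3+I_4$, where
\begin{align*}
I_1&=\tilde\zeta(t+\tilde a)-\tilde\zeta(t),&
I_2&=\tilde\zeta(t)-\chi(\delta/r)\zeta(t),\\
I_3&=g\,(\tilde a-a),&
I_4&=G(t+\tilde a)-G(t)-g\,\tilde a.
\end{align*}
We check that $\iint\E[I_j^2\ind_{\mathcal G}]/g\le Ch/k$ for each $j$.

The term $I_1$ vanishes unless $\delta\ge r-h$. There, the maximal inequality
for intervals with envelope $\ind_{[t-h,t+h]}$ \citep[Theorem 2.14.1]{VW}
gives $\E\sup_{|y|\le h}|\tilde\zeta(t+y)-\tilde\zeta(t)|^2\le Chw/k$, and
$w\asymp g$.

On $\{\delta\ge2r\}$, the term $I_2$ is the centered average of $k$
independent variables $\ind\{\tilde Z_i\le t\}-\ind\{\ip{\beta_i}V\le t\}$.
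These vanish unless $|\ip{\beta_i}V-t|\le h$, so $\E I_2^2\le Chw/k$. On
$\{-h\le\delta<2r\}$, \eqref{eq:tail} gives $\E I_2^2\le Crg/k$, and this set
has measure at most $Cr$. Elsewhere $I_2=0$.

The term $I_3$ is controlled by $\wn{\tilde a-a}^2$. Finally, $I_4$ vanishes
unless $\delta\ge r-h$. There we have $\E\tilde a^2\le C\delta/(kw)$ and, on
$\mathcal G$, $I_4^2\le h\,\tilde a^2\int_{t-h}^{t+h}|g'|^2$. By
\eqref{eq:reg}, its contribution is at most
\[
\frac{Ch^2}k\iint_{\delta\ge r/2}\frac{\delta|g'|^2}{w^2}\le\frac{Ch}k.
\]

\step{5} At frequency $1/s$ in $t$, the projections of a measure on $\B$ have
angular frequency essentially at most of order $1/s$. This is the principle
behind sampling theorems in tomography \citep[Chapter III]{Nat}. We show that
little of $a$ lies in that range.

There are operators $\Pi_L$ on $L^2(\sigma)$ that fix all polynomials of
degree at most $L$ and have symmetric kernels satisfying
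\[
|\mathcal K_L(V,U)|\le CL^{d-1}(1+L|V-U|)^{-2d}
\]
\citep[Section 2.6]{DX}. In particular, they are uniformly bounded on
$L^\infty$. Fix an even Schwartz function $\varphi$ with integral one and
$\widehat\varphi$ supported in $[-1,1]$, and write
$\varphi_s=s^{-1}\varphi(\cdot/s)$. Let $s_j=2^{-j}r$ for $0\le j\le J$, where
$s_J\in[h,2h)$, and let $L_j=\lceil6/s_j\rceil$. Let $P_0$ be convolution in
$t$ with $\varphi_{s_0}$. For $j\ge1$, let $P_j$ be convolution with
$\varphi_{s_j}-\varphi_{s_{j-1}}$. Define
\[
b=\sum_{j=0}^J(I-\Pi_{L_j})P_ja,\qquad\text{so that}\quad
a-b=(a-\varphi_{s_J}*a)+\sum_{j=0}^J\Pi_{L_j}P_ja.
\]
Minkowski's inequality, \eqref{eq:temp} and \eqref{eq:mod} give
\[
\wn{P_0a}^2\le C/k,\qquad\wn{P_ja}^2\le Cs_j/k\ \ (j\ge1),\qquad
\wn{a-\varphi_{s_J}*a}^2\le Ch/k.
\]

Fix covariates in $\mathcal A$. If $|U-U_1|>8h$, then $S(U)$ and $S(U_1)$ are
disjoint. The values of $u=P_ja$ at $(U,t)$ and $(U_1,t)$ are then
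independent and centered. Expanding the square and using $2xy\le x^2+y^2$ on
the remaining pairs, we find
\[
\E_\beta\{\Pi_Lu(V,t)\}^2
\le Ch^{d-1}\int\mathcal K_L(V,U)^2\,\E_\beta u(U,t)^2\dd\sigma(U).
\]
For $L\ge1/r$, \eqref{eq:temp} gives
$\int\mathcal K_L(V,U)^2w(V,t)\dd\sigma(V)\le CL^{d-1}w(U,t)$. Therefore
$\wn{\Pi_{L_j}P_ja}^2\le C(h/s_j)^{d-1}\wn{P_ja}^2$. Since $d\ge3$, we obtain
on $\mathcal A$
\begin{equation}\label{eq:ab}
\wn{a-b}\le C\sqrt{\frac hk}\,
\Big\{1+h^{(d-3)/4}+\sum_{j=1}^J(h/s_j)^{(d-2)/2}\Big\}\le C\sqrt{\frac hk}.
\end{equation}

\step{6} Let $\nu\in\cP(\B)$ and $D=F_\nu-G$. If $\Psi_j$ is a primitive of
the kernel of $P_j$, then
\[
P_jD(V,t)=\int\Psi_j(t-\ip xV)\dd(\nu-\mu_h)(x).
\]
By the Fourier support of the kernel,
$\|\Psi_j^{(\ell)}\|_\infty\le Cs_j^{-\ell}$ for all $\ell\ge1$, with $C$
independent of $\ell$. Expand $\Psi_j$ about $t$ to degree $L_j$. This
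approximates $P_jD(\cdot,t)$ by a polynomial of degree at most $L_j$ in $V$,
with uniform error $Cs_j^{-L_j-1}/(L_j+1)!\le C2^{-L_j}$. Hence, on
$\mathcal G$,
\[
\Big|\iint bD\Big|=\Big|\sum_j\iint a\,(I-\Pi_{L_j})P_jD\Big|\le C2^{-1/r}.
\]
On $\mathcal G$ we also have
$\|b'\|_\infty\le C\|a\|_\infty\sum_js_j^{-1}\le Ch^{1/8}$. If $B(V,\cdot)$ is
a primitive of $b(V,\cdot)$, then
$\iint(B\circ Q_\nu-B\circ Q)=-\iint bD$. Taylor's formula now gives
\begin{equation}\label{eq:orth}
|\ip{b\circ Q}{Q_\nu-Q}|\le C2^{-1/r}+Ch^{1/8}\|Q_\nu-Q\|_2^2
\qquad\text{on }\mathcal G.
\end{equation}

Put $Z=\|\bar Q-Q-b\circ Q\|_2$. By \eqref{eq:bah}, \eqref{eq:ab} and
$g\le Cw$, we have $\E[Z^2\ind_{\mathcal G}]\le Ch/k$. Moreover,
\[
\cF(\nu)-\cF(\mu_h)-\|Q_\nu-Q\|_2^2=-2\ip{\bar Q-Q}{Q_\nu-Q}.
\]
Use \eqref{eq:orth} and $2Zx\le4Z^2+x^2/4$. The proposition follows with
$\Xi=4Z^2+C2^{-1/r}$ on $\mathcal G$, and with $\Xi=8$ on $\mathcal G^c$.
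\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We keep the notation of the preceding proof.

\step{1} We write $\mu=N^{-1}\sum_{j=1}^N\mu^{(j)}$, where each law
$\mu^{(j)}$ has support of diameter at most $Ch$; compare \citet{GL}. Take a
maximal $s$-separated subset of $K$, with $s=C_1N^{-1/d}\le Ch$. By
convexity, each of its Voronoi cells has mass at least $M^{-2}(s/4)^d$, which
exceeds $1/N$ for large $C_1$. Joining centers within distance $2s$ gives a
connected graph. Root a spanning tree and work from the leaves. Each vertex
passes to its parent a part of its original cell, of mass less than $1/N$,
chosen so that the total mass it keeps is a multiple of $1/N$. The root then
also holds such a multiple. Each vertex holds mass only within distance $3s$
of itself. Dividing these holdings into equal parts gives the decomposition.

\step{2} Draw one point independently from each $(\mu^{(j)})_h$, and let
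$\nu\in\cP_N(\B)$ be their empirical measure. Then $\E F_\nu=G$, and
concavity of $x(1-x)$ gives $\operatorname{Var}F_\nu\le G(1-G)/N$. The $j$th
point contributes to the variance at $(V,t)$ only if its law is supported in
the slab $|\ip xV-t|\le Ch$. By \eqref{eq:temp} and \eqref{eq:comp}, there are
at most $CNhw$ such indices, so $\operatorname{Var}F_\nu\le Chw/N$ as well.
Use the second bound on $\{\delta\ge r\}$, and the first with \eqref{eq:tail}
elsewhere. Lemma \ref{lem:1d} yields
\[
\E\,SW_2^2(\nu,\mu_h)\le4\iint\frac{\operatorname{Var}F_\nu}{g}\le\frac{Ch}N.
\]
Fix a realization $\nu$ that satisfies this bound.

\step{3} Since $\cF(\hat\mu)\le\cF(\nu)$, Proposition \ref{prop:key} gives
\[
SW_2^2(\hat\mu,\mu_h)\le3\,SW_2^2(\nu,\mu_h)+4\Xi.
\]
The right side has expectation at most $Ch^{d+1}$, which is the first claim.
As $g\le C$, Lemma \ref{lem:1d} implies
$\E\|F_{\hat\mu}-G\|_2\le Ch^{(d+1)/2}$. Lemma \ref{lem:inv} with $s=h$ then
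gives $\E W_2^2(\hat\mu,\mu_h)\le Ch^2$. The second claim follows from
$W_2(\mu_h,\mu)\le h$.

Finally, $\mathcal H\ge-\log\vol(\B)$ on $\cP(\B)$, and
$\mathcal H(\mu_h)\le C$. So a minimizer $\tilde\mu$ of
$\frac12\cF+\lambda\mathcal H$ satisfies
$\cF(\tilde\mu)\le\cF(\mu_h)+C\lambda$. Proposition \ref{prop:key} gives
$SW_2^2(\tilde\mu,\mu_h)\le C\lambda+2\Xi$, and the same conclusions follow
when $\lambda\le Ch^{d+1}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
Fix a nonzero smooth $\psi$ supported in $\B$, with $\int\psi=0$ and
$|\psi|\le1/2$. Choose $\asymp s^{-d}$ functions
$\psi_j=\psi((\cdot-x_j)/s)$ with disjoint supports in $\frac12\B$. For a sign
vector $\omega$, let $\mu_\omega$ have density
$(1+\sum_j\omega_j\psi_j)/\vol(\B)$ on $\B$. These laws satisfy Assumption
\ref{as:convex}, and their projected densities are at least $c$ on
$[-1/2,1/2]$. By \eqref{eq:slice}, changing one sign gives a chi-squared
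divergence, for one normalized observation, of at most
\[
C\int|\widehat{\psi_j}(\xi)|^2|\xi|^{1-d}\dd\xi=Cs^{2d-1}.
\]
The norm $|X|$ carries no further information. Take $s=c\,n^{-1/(2d-1)}$ with
$c$ small, so that the two sample laws are within $1/2$ in total variation.

Every signed sum of the $\psi_j$ is $C/s$-Lipschitz. Hence
\[
W_1(\check\mu,\mu_\omega)\ge cs\sum_j\Big|\int\psi_j\dd(\check\mu-\mu_\omega)\Big|.
\]
Changing $\omega_j$ changes $\int\psi_j\dd\mu_\omega$ by at least $cs^d$. By
the two-point inequality, each summand has expectation at least $cs^d$ on
average over $\omega$. The average risk is therefore at least $cs$.
\end{proof}

\subsection{Proofs of results concerning anisotropic covariates}

\begin{proof}[Proof of Theorem \ref{thm:aniso}]
Let $\mathsf U$ be the uniform law on $\B$. Any law with $k$ atoms is at
$W_1$ distance at least $ck^{-1/d}$ from $\mathsf U$. This settles the case
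$k<n^{4/(d+3)}$. Otherwise $h\ge cn^{-1/(d+3)}$ and $1/k\le Ch^4$, and it
suffices to prove the second bound. We show that the design makes the $k$-NN
measures imitate an oscillating perturbation of $\mu$. Oscillating densities
also underlie the sharpness of \eqref{eq:zig} in \citet{Zig}.

\step{1} We will choose a small $\iota>0$, then $\varkappa\in(0,\iota]$, and
then a large $\Gamma$. Constants $c,C$ do not depend on these choices once
$n$ is large, while $c',C'$ may. Put
\[
s=\Gamma h^{4/(d+2)},\qquad\Delta=h^2s^{-1/2},\qquad x_0=(1/4,0,\dots,0).
\]
Then $s\to0$, $h/s\to0$ and $h^2=o(\Delta)$. Let $\psi$ be a smooth radial
probability density supported in $\B$, and let $\Psi$ be the distribution
function of its first coordinate. Let $\gamma$ have density
$s^{-d}\psi((x-x_0)/s)$. Writing $V_1$ for the first coordinate of $V$, take
\[
\mu=(1-s)\mathsf U+s\gamma,\qquad f=c_f(1+q)^{-(d-1)/2},\qquad
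q(V)=\eta(V_1)\cos(\varkappa V_1/s).
\]
Here $c_f$ normalizes $f$. The function $\eta$ is fixed, smooth, even,
nonzero, supported in $\{1/2\le|v|\le3/4\}$, and small enough that
$\epsilon\le\epsilon_0$. Define $h_0\asymp h$ by
$c_f\,\sigma(\Cp(V,h_0))=k/n$.

\step{2} Fix $V$, and let $\theta_V$ be the angle from $V$ to its $(k+1)$th
neighbor. The density $f$ varies by $O(h/s)$ on $\Cp(V,4h)$. By Chernoff's
inequality, outside an event of probability $C/n$,
\[
\theta_V^2=h_0^2\{1+q(V)+o(1)\},
\]
uniformly in $V$. Condition on such a value. Then $\bar\mu_k^V$ is the
empirical measure of $k$ independent draws from a distribution function
$H=(1-s)H_1+sH_2$, whose parts come from $\mathsf U$ and $\gamma$.

Write a neighbor as $\varsigma V+y$ with $y\perp V$, so that
$\varsigma=1-O(h^2)$. The law $H_1$ is that of $\varsigma T$, with
$T\sim\mathsf U^V$ independent of $\varsigma$. It is within $Ch^2$ of
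$\mathsf U^V$ in $W_2$. The law $H_2$ is supported in $[-1/2,1/2]$, where
$H'\ge c$, and the density of $T$ is monotone on each half-line. Hence
$H(1-H)\le CH'$. By Lemma \ref{lem:1d}, the conditional mean squared $W_2$
distance from $\bar\mu_k^V$ to $(1-s)\mathsf U^V+sH_2$ is at most $Ch^4$.

With $z=(t-\ip{x_0}V)/s$, we have for $|t|\le1$
\[
H_2(t)=\E\,\Psi\big(z-\ip{x_0}y/s+O(h^2/s)\big).
\]
Since $|\nabla f|\le C(1+\varkappa/s)$,
\[
|\E y|\le Ch^2(1+\varkappa/s),\qquad
\E\ip{x_0}y^2=\frac{(1-V_1^2)\,\theta_V^2}{16(d+1)}+o(h^2).
\]
By Proposition \ref{prop:blur}, the same formulas describe
$F_{\gamma_{h_0}}(V,t)$, with $\E y=0$ and with $h_0$ in place of $\theta_V$.
The two distribution functions agree for $|z|>2$. A second-order Taylor
expansion gives, for large $n$,
\begin{equation}\label{eq:exp}
\big|s(H_2-F_{\gamma_{h_0}})-D\big|\le C\varkappa h^2s^{-1}\ind\{|z|\le2\},
\end{equation}
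where
\[
D(V,t)=\frac{h_0^2}s\,m_0(V)\cos(\varkappa V_1/s)\,\Psi''(z),\qquad
m_0(V)=\frac{\eta(V_1)(1-V_1^2)}{32(d+1)}.
\]
The squared cosine averages to $1/2$, so $\|D\|_2\asymp\Delta$.

\step{3} We realize $D$ by a signed density. Let $\phi(\xi)=\xi_1/|\xi|$, and
define a real Schwartz function $v$ with integral zero by
\begin{align*}
\widehat v(\xi)&=h_0^2s^{-1}e^{-i\ip{x_0}\xi}\cos(\varkappa\phi(\xi)/s)\,m(s\xi),\\
m(\xi)&=-m_0(\xi/|\xi|)\,|\xi|^2\,\widehat\psi(\xi)\,\chi_0(|\xi|),
\end{align*}
where $\chi_0\in C_c^\infty(0,\infty)$ takes values in $[0,1]$. Without
$\chi_0$, the value $\widehat v(yV)$ would be the Fourier transform of
$D'(V,\cdot)$ at $y$. By Plancherel's theorem, we can choose $\chi_0$,
independently of $\varkappa$, $\Gamma$ and $n$, so that
$\|F_v-D\|_2\le\iota\Delta$. Fourier inversion gives
\[
v(x_0+x)=\frac{h_0^2s^{-1-d}}{2(2\pi)^d}\sum_\pm
\int e^{i(\ip x\xi\pm\varkappa\phi(\xi))/s}\,m(\xi)\dd\xi.
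\]
A computation in cylindrical coordinates shows that
$|\det\nabla^2\phi|=|\phi|^{d-2}(1-\phi^2)|\xi|^{-2d}$, which does not vanish
on the support of $m$. By stationary phase \citep[Chapter VIII, \S3]{Ste},
each integral is at most $C's^{d/2}$ in modulus, uniformly in $x$. Thus
$\|v\|_\infty\le C'\Gamma^{-(d+2)/2}$, with $C'$ independent of $\Gamma$.

Choose $\varkappa$ so that $\varkappa|\nabla\phi|\le1/16$ on the support of
$m$. Integration by parts gives $|v(x_0+x)|=O((s/|x|)^j)$ for $|x|\ge1/8$ and
every $j$. Restrict $v$ to the ball of radius $1/8$ about $x_0$, subtract its
average on that ball, and call the result $v_0$. Then
$\|F_v-F_{v_0}\|_2=O(s^j)$ for every $j$, which is $o(\Delta)$. Choose
$\Gamma$ so that $|v_0|\le1/(4\vol(\B))$, and set
\[
\mu^\circ=(1-s)\mathsf U+s\gamma_{h_0},\qquad
\mu^*=\mu^\circ+v_0\dd x\in\cP(\B).
\]

\step{4} The projected densities of $\mu^*$ are at most $C$ everywhere and at
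least $c$ on $[-1/2,1/2]$. Outside that interval, the distribution functions
of $(\mu^*)^V$ and $(1-s)\mathsf U^V+sH_2$ agree. Steps 2 and 3, with
\eqref{eq:exp} and Lemma \ref{lem:1d}, give
$\E\cF(\mu^*)\le C\iota^2\Delta^2$. Also
$F_{\mu^*}(1-F_{\mu^*})\le CF_{\mu^*}'$, so sampling from $\mu^*$ bounds the
infimum in \eqref{eq:tri} by $Ck^{-1/2}=o(\Delta)$. By \eqref{eq:tri} and
Lemma \ref{lem:1d}, $\E\|F_{\hat\mu}-F_{\mu^*}\|_2\le C\iota\Delta$. For small
$\iota$, it follows that
\[
\E\iint(F_{\hat\mu}-F_{\mu^\circ})F_v\ge c\Delta^2\ge c's^{d+1}.
\]
By \eqref{eq:slice}, the double integral equals
$\int\Phi\dd(\hat\mu-\mu^\circ)$, where $\widehat\Phi$ is a dimensional
constant times $|\xi|^{-d-1}\widehat v$. The same stationary phase bound, with
amplitude $\xi|\xi|^{-d-1}m(\xi)$, gives $\|\nabla\Phi\|_\infty\le C's^d$.
Therefore $\E W_1(\hat\mu,\mu^\circ)\ge c's$. Since
$W_1(\mu^\circ,\mu)\le sh_0=o(s)$, the theorem follows.
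\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:thin}]
Condition on an $f_n$ with the stated accuracy. Then
$f/\max\{f_n,\tau_0\}=1+O(n^{-(d-1)/(4d-2)})$ uniformly. Retention does not
depend on $\beta_i$. Given $n'$, the retained observations thus follow
Assumption \ref{as:model}, with a design density proportional to this ratio.
Assumption \ref{as:iso} holds with a larger constant. By Chernoff's
inequality, $n'\ge\tau_0n/4$ with probability at least $1-e^{-cn}$. Apply
Theorems \ref{thm:all} and \ref{thm:main}, and use $W_2\le2$ on the
exceptional events.
\end{proof}

\subsection{Auxiliary lemmas}\label{sec:aux}

The first lemma is known; see \citet{BL} and \citet{Pey}.

\begin{lemma}\label{lem:1d}
Let $F,G$ be distribution functions of compactly supported laws on $\R$, and
let $G$ have density $g$. With $0/0=0$,
\[
\frac1{\|g\|_\infty}\int(F-G)^2\le W_2^2(F,G)\le4\int\frac{(F-G)^2}g.
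\]
\end{lemma}

\begin{proof}
Let $\Omega$ be the region between the graphs of $F$ and $G$. Integrating in
$t$ first shows that
\[
W_2^2=2\int_\Omega|G^{-1}(u)-t|\dd u\dd t=2\int_\Omega|F^{-1}(u)-t|\dd u\dd t.
\]
The first integrand is at least $|u-G(t)|/\|g\|_\infty$, which gives the lower
bound. The second is at most $|F^{-1}(G(t))-t|$. Cauchy--Schwarz then gives
$W_2^2\le2\{\int(F-G)^2/g\}^{1/2}W_2$.
\end{proof}

\begin{lemma}\label{lem:ideal}
Under Assumption \ref{as:model}, let $\epsilon\le1/2$, $k\ge n^{1/d}$ and
$h\le1/10$. Let $\theta_V$ be the angle from $V$ to its $(k+1)$th neighbor.
The event $\mathcal A=\{\sup_V\theta_V\le4h\}$ has probability at least
$1-Cne^{-ck}$. Moreover, for each $V$ one can construct $\tilde Z_i$,
$i\in S(V)$, with the following properties. The $k$ pairs
$(\beta_i,\tilde Z_i)$ are independent and identically distributed,
$\tilde Z_i\sim\mu_h^V$, and $|\tilde Z_i-\ip{\beta_i}V|\le h$. The empirical
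measure $\tilde\mu^V$ of the $\tilde Z_i$ satisfies
\[
\E\,W_2^2(\bar\mu_k^V,\tilde\mu^V)\le C(d)\,h^2(\epsilon^2+1/k).
\]
\end{lemma}

\begin{proof}
The ratio $\sigma(\Cp(V,\theta))/\theta$ increases on $(0,\pi/2]$. A cap of
radius $3h$ therefore contains at least $3k/2$ sample points in expectation.
Chernoff's inequality and a union bound over an $h$-net prove the first claim.

Fix $V$. The design probability $T$ of $\Cp(V,\theta_V)$ has the
Beta$(k+1,n-k)$ law, so $\E(nT/k-1)^2\le C/k$. When $\theta_V\le4h$, the same
monotonicity gives
\[
|\theta_V/h-1|\le|n\sigma(\Cp(V,\theta_V))/k-1|\le2|nT/k-1|+2\epsilon.
\]
Condition on $S(V)$ and $\theta_V=\theta\le4h$. The neighbors are independent,
with law $f\sigma$ conditioned on $\Cp(V,\theta)$. Parametrize this cap by the
unit ball of $V^\perp$ through
\[
\Lambda_\theta(y)=y\sin\theta+(1-|y|^2\sin^2\theta)^{1/2}V.
\]
Pull back the law of a neighbor by $\Lambda_\theta$, and the uniform law on
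$\Cp(V,h)$ by $\Lambda_h$. The two densities are bounded below and differ by
at most $C(\epsilon+|\theta-h|)$. On a ball, the $W_2$ distance between
densities bounded below is at most a constant times their $L^2$ distance, by
\citet{Pey} and the Poincar\'e inequality. Also
$|\Lambda_\theta(y)-\Lambda_h(y_1)|\le C(|\theta-h|+h|y-y_1|)$.

We can thus couple the neighbors, independently of each other and of the
coefficients, with uniform points $U_i\in\Cp(V,h)$ at mean squared distance at
most $C(|\theta-h|^2+h^2\epsilon^2)$. If $\theta_V>4h$, draw the $U_i$
independently of the data; this event has probability at most $Ch^2/k$. Set
$\tilde Z_i=\ip{\beta_i}{U_i}\ip{U_i}V$, which is $2$-Lipschitz in $U_i$, and
apply Proposition \ref{prop:blur}.
\end{proof}

The last lemma combines two known ideas. One is the multivariate Rio
inequality of \citet{BB}, which we obtain by the regularization of
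\citet{LL}. The other identifies $\|F_\nu-F_{\nu'}\|_2$ with a negative
Sobolev norm; see \citet{PS} and \citet{GJPS}.

\begin{lemma}\label{lem:inv}
For $\nu,\nu'\in\cP(\B)$ and $0<s\le1$,
\[
W_2^2(\nu,\nu')\le C(d)\big\{s^2+s^{(3-d)/2}\|F_\nu-F_{\nu'}\|_2\big\}.
\]
\end{lemma}

\begin{proof}
By Kantorovich duality, $W_2^2=\int v_1\dd\nu-\int v\dd\nu'$ for some $v$ on
$\B$ with $|v|\le8$, where $v_1(z)=\inf_{y\in\B}\{v(y)+|z-y|^2\}$. Define
\[
u(x)=\sup_{z\in\R^d}\{v_1(z)-2|x-z|^2\}.
\]
Then $v_1\le u\le v$ on $\B$, so $W_2^2\le\int u\dd(\nu-\nu')$. The function
$u$ is bounded by an absolute constant on $2\B$, and $u+2|x|^2$ is convex.
Moreover,
\[
u(x)-2|x|^2=\sup_z\{v_1(z)-|z|^2-|z-2x|^2\}
\]
is concave, since the expression in braces is jointly concave. After
multiplying by a smooth cutoff equal to one on $\B$, we may assume that
$\|\nabla^2u\|_\infty+\|u\|_{H^2}\le C$.

Convolve $u$, at scale $s$, with an even Schwartz kernel of integral one whose
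Fourier transform is supported in $\B$. This changes $u$ by at most $Cs^2$.
With $D=F_\nu-F_{\nu'}$, Cauchy--Schwarz and \eqref{eq:slice} give
\begin{align*}
W_2^2&\le Cs^2+C\Big(\int_{|\xi|\le1/s}
\frac{|\widehat\nu-\widehat{\nu'}|^2}{(1+|\xi|)^4}\dd\xi\Big)^{1/2}\\
&\le Cs^2+C\Big(\iint_{|y|\le1/s}(1+|y|)^{d-3}
|\widehat D(V,y)|^2\dd y\dd\sigma\Big)^{1/2}.
\end{align*}
Plancherel's theorem completes the proof. Using instead
$|\widehat D(V,y)|\le W_2(\nu^V,\nu'^V)$ and optimizing in $s$ recovers
\eqref{eq:zig}.
\end{proof}

\end{document}
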